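\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Time-Varying Translation and Scale Invariance in Adversarial Multi-Armed Bandits: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding the same number to the losses of all arms in a round does not change the regret. A bandit algorithm can be insensitive to a constant translation of this kind, but not to an arbitrary time-varying one. We determine where the boundary lies. The translation in round $t$ is $f(z_t)$, where $z_t$ is an adversarial covariate and $f$ is an unknown member of an arbitrary known class $\F$. The scale $D$ is the size of the losses once the best such translation is removed. Two combinatorial dimensions divide all classes into three types. For the first, regret $O(D\sqrt T)$ is attainable with no knowledge of $D$. For the second, it is attainable when $D$ is known up to a constant factor, but the optimal rate becomes $\widetilde\Theta(DT^{2/3})$ when $D$ is known only up to a factor $T$. For the third, linear regret is unavoidable. The dimensions are not sequential, so the translation need not be predictable. In particular, for every class of pseudo-dimension $d$, a scale-free algorithm has regret $O(D\sqrt{(WM+Wd+Md)T})$ with $M$ arms against any competition of complexity $W$, however large the translation is. In terms of our dimensions, each of the three terms is necessary, the first up to a logarithm of $M$.
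\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Preliminaries}
In many sequential decision problems, most of an observed loss has nothing to do with the decision. Revenue depends on the season and the customer, and a clinical outcome depends on the patient. The effect of the action can be tiny in comparison with this baseline \cite{greenewald,kws}. The baseline is shared by all actions, so it cancels in the regret, and one would like it to cancel in the regret bound too. The difficulty is that a learner who sees one loss per round never sees the baseline separately.

\subsection{Adversarial Bandits with General Competitions}
In the adversarial bandit problem, a learner selects one of $M$ arms in each of $T$ rounds and is compared with a sequence of arms. Suppose the losses lie in $[0,1]$ and a prior over sequences is given. Then exponential weighting has regret $O(\sqrt{WMT})$ against every sequence of prior mass at least $e^{-W}$ \cite{auer}. Fixed arms, switching arms and contextual policies are special cases.

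Gokcesu and Gokcesu \cite{source}, building on their full information framework \cite{gexperts}, removed the assumption of a known loss interval. Their regret is $O(D\sqrt{WMT})$ when all losses lie in an unknown interval of unknown length $D$. This bound respects the transformations $l_{t,m}\mapsto\alpha l_{t,m}+\beta$. Unknown ranges are also treated in \cite{hadiji,putta,chen}.

\subsection{Translation and Scale Invariant Regret Bounds}
The notion of a fundamental bound pursued in \cite{source} comes from Cesa-Bianchi, Mansour and Stoltz \cite{cms}. Their full information bounds permit a different translation $\beta_t$ in every round, and so depend only on the differences between arms within a round. Gerchinovitz and Lattimore \cite[Cor.~4]{gl} proved that no bandit algorithm has this property.

The positive results that we know of under bandit feedback obtain an approximation of $\beta_t$ by the end of round $t$. It is supplied as a hint or an anchor \cite{rs,cbs}, or it is predicted from earlier losses \cite{cds,weiluo,zhang}. The regret then grows with the error of the approximation. Semiparametric bandits allow an arbitrary baseline, but assume that it is bounded on the same scale as the rest of the loss \cite{greenewald,kws}. None of these results removes the dependence on the size of $\beta_t$ even when $\beta_t=\vartheta z_t$ for an unknown number $\vartheta$ and an observed scalar $z_t$. Such a translation can be arbitrarily hard to predict from noisy past values.

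This leaves a basic question between \cite{source} and \cite{gl}. For which families of time-varying translations does a bound of order $D\sqrt T$ survive, and for which of them can the scale $D$ also be unknown?

\subsection{Contributions and Organization}
We answer both parts for every family $\F$. The answer depends on whether coordinate projections of $\F$ approximate all \emph{vertices} of high-dimensional boxes, or even entire \emph{solid} boxes. The corresponding dimensions $v_\kappa$ and $c_\kappa$ are given in Definition~\ref{def:dim}. Theorem~\ref{thm:tri} establishes the following minimax regrets, in units of $D$, for two arms.

\begin{center}
\begin{tabular}{l|ccc}
 & $D$ known within factor $2$ & $D$ known within factor $T$ & $D$ unknown\\\hline
Type I: some $v_\kappa<\infty$ & $\Theta(\sqrt T)$ & $\Theta(\sqrt T)$ & $\Theta(\sqrt T)$\\
Type II: all $v_\kappa=\infty$, some $c_\kappa<\infty$ & $\Theta(\sqrt T)$ & $\widetilde\Theta(T^{2/3})$ & $\Omega(T^{2/3})$\\
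Type III: all $c_\kappa=\infty$ & $\Theta(T)$ & $\Theta(T)$ & $\Theta(T)$
\end{tabular}
\end{center}

The $\sqrt T$ upper bounds hold for any number of arms and any competition class, without logarithmic factors (Theorem~\ref{thm:upper}). Their dependence on the dimensions cannot be improved in general (Theorem~\ref{thm:tight}). Type I contains all classes of finite pseudo-dimension, such as linear models and ReLU networks with unbounded weights. The class of constants recovers the rate of \cite{source}.

With adversarial covariates, a class of \emph{predictors} needs a finite sequential dimension to be learnable \cite{bps}. Our results show that a class of \emph{translations} does not, because a translation can be removed in hindsight.

Several tools are borrowed. Lemma~\ref{lem:lines} adapts the one-inclusion argument of \cite{hlw}, in the list prediction form studied in \cite{cp}. Our dimensions are scale-sensitive relatives of the Natarajan and $k$-Natarajan dimensions (see \cite{cp}). Fitting a nuisance on a separate subsample is standard in statistics \cite{dml}, and uniform exploration for an unknown range appears in \cite{hadiji,source}. The new ingredients are sawtooth estimates that cancel a translation without estimating it, and a correction that repays the cost of freezing the weights over long blocks.

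Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:method} gives the algorithm. Section~\ref{sec:regret} designs its parameters and bounds its regret. Section~\ref{sec:class} completes the classification, and Section~\ref{sec:conc} discusses consequences and limitations.

\section{Problem Description}\label{sec:problem}
We write $[n]=\{1,\dots,n\}$. The learner knows the horizon $T$, the number of arms $M\ge2$, and a nonempty class $\F$ of real functions on a set $\mathcal Z$. An oblivious adversary fixes covariates $z_t\in\mathcal Z$ and losses $l_{t,m}\in\R$ for $t\in[T]$ and $m\in[M]$. In round $t$ the learner sees $z_t$, selects $i_t\in[M]$ and observes only $y_t=l_{t,i_t}$. Taking $z_t=t$ models families of trends.

The regret against a sequence $S=(s_1,\dots,s_T)\in[M]^T$ is
\begin{align}
R_S=\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t}).
\end{align}
A competition class is described by a prior $\mu_0$ on $[M]^T$, and the complexity of $S$ is $W(S)=\log(1/\mu_0(S))$. The transition weights of \cite{source} define such a prior through a Markov chain.

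The \emph{scale} of an instance is
\begin{align}
D=\inf_{f\in\F}\ \max_{t,m}|l_{t,m}-f(z_t)|.
\end{align}
This is a definition and places no restriction on the losses. When $\F$ consists of the constants, $D$ is half of the loss range. The spread of round $t$ satisfies
\begin{align}
\Delta_t=\max_ml_{t,m}-\min_ml_{t,m}\le2D,
\end{align}
so $R_S\le2DT$ always. For $z\in\mathcal Z^n$ and $y\in\R^n$, let
\begin{align}
\dist(z,y)=\inf_{f\in\F}\ \max_{i}|y_i-f(z_i)|,
\end{align}
with value $0$ for an empty sample. We call this the distance of the sample. It is $1$-Lipschitz in $y$ for the maximum norm, and it does not increase when points are deleted.

\begin{definition}\label{def:dim}
Let $\kappa\ge3$ be an integer. Consider $z\in\mathcal Z^n$, $r>0$, and a box $\prod_{i=1}^n[a_i,b_i]$ with $\kappa r\le b_i-a_i\le2\kappa r$ for all $i$.
\begin{enumerate}
\item The \emph{vertex dimension} $v_\kappa$ is the supremum of the $n$ for which these can be chosen with $\dist(z,y)\le r$ at every vertex $y$ of the box.
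\item The \emph{solid dimension} $c_\kappa$ is the supremum of the $n$ for which these can be chosen with $\dist(z,y)\le r$ at every point $y$ of the box.
\end{enumerate}
Either dimension is $0$ if no $n\ge1$ qualifies. The class is of \emph{type I} if some $v_\kappa$ is finite, of \emph{type III} if every $c_\kappa$ is infinite, and of \emph{type II} otherwise.
\end{definition}

Since $\kappa r/2>r$, functions that approximate the vertices realize all sign patterns around the center of the box. Hence
\begin{align}
c_\kappa\le v_\kappa\le\operatorname{Pdim}(\F),\label{eq:pdim}
\end{align}
where $\operatorname{Pdim}$ is the pseudo-dimension.

\section{The Algorithm}\label{sec:method}
The rounds are divided into blocks of length $n$, the last of which may be shorter. The algorithm keeps a distribution $\mu$ over sequences and a working scale $\rho$, and changes them only between blocks. Put $L=20\kappa\rho$.

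\subsection{Frozen Weights and Estimation in Hindsight}
Within a block $B$, let $p_{t,m}=\mu\{S:s_t=m\}$. Each round independently receives one of four roles: \emph{fitting} with probability $1/4$, \emph{estimation} with probability $1/4$, \emph{probing} with probability $\epsilon\le1/4$, and \emph{exploitation} otherwise. Fitting and estimation rounds draw $i_t$ from $p_t$. Probing rounds draw it uniformly.

Let $P$ be an initial segment of $B$, and let $A$ be its set of fitting rounds. For each $t\in P\setminus A$, Section~\ref{sec:measures} constructs a function $g^A_t:\R\to[0,L]$ from $z_t$ and $(z_a,y_a)_{a\in A}$. The set $A$ may contain rounds later than $t$. The performance measure of a sequence on $P$ is
\begin{align}
\Phi^P(S)=\sum_{\text{estimation rounds }t\in P}\frac{4\,g_t^A(y_t)\,\one\{i_t=s_t\}}{p_{t,i_t}}\ \ge0.\label{eq:phi}
\end{align}
It is recomputed whenever $P$ grows. At the end of the block, the weights become
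\begin{align}
\mu^+(S)\propto\mu(S)\exp(-\eta\Phi^B(S)).\label{eq:update}
\end{align}

\subsection{Exploitation Rounds to Repay the Freezing}
Freezing makes the arms used in \eqref{eq:phi} independent, which is what allows later rounds to be used. It also makes the learner slow. We compensate in the exploitation rounds by reacting at a rate $\theta$ larger than $\eta$. Let $P_t$ be the set of rounds of $B$ before $t$. For arms with $p_{t,m}>0$, define
\begin{align}
h_{t,m}=\E_{S\sim\mu}[\Phi^{P_t}(S)\mid s_t=m],\qquad
u_{t,m}=\min(1,\theta h_{t,m}),\qquad
q_{t,m}=p_{t,m}\Big(1-u_{t,m}+\sum_{m'}p_{t,m'}u_{t,m'}\Big).\label{eq:q}
\end{align}
The other arms get $q_{t,m}=0$. Then $q_t$ is a probability vector, and exploitation rounds draw from it. Their observations never enter \eqref{eq:phi}, so independence is preserved. If $\rho=0$, we set $q_t=p_t$ and $\mu^+=\mu$. Algorithm~\ref{alg} collects the steps.

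\begin{algorithm}[t]
\caption{Bandit Arm Selection Modulo a Translation Class}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\mu=\mu_0$. Set $\rho=\bar D$ if a bound $\bar D\ge D$ is given, and $\rho=0$ otherwise.
\FOR{each block $B$}
\FOR{$t\in B$}
\STATE Draw the role of round $t$.
\STATE Draw $i_t$ from $p_t$ (fitting, estimation), uniformly (probing), or from $q_t$ (exploitation). Observe $y_t$.
\ENDFOR
\STATE Replace $\mu$ by $\mu^+$.
\IF{no bound $\bar D$ is given}
\STATE Let $\hat D$ be the distance of all pairs $(z_t,y_t)$ observed so far.
\STATE If $\kappa\hat D>\rho$, set $\rho=2\kappa\hat D$ and $\mu=\mu_0$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Parameter Design and Regret Analysis}\label{sec:regret}
We first construct the functions $g_t^A$, then choose $\theta$ and $\eta$, and finally control the working scale. Throughout the section, $c_\kappa$ is finite.

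\subsection{Notations and Definitions}
Statements about a single block $B$ are conditional on the history before it, so that $\mu$ and $\rho$ are fixed.
\begin{enumerate}
\item $\E$ and $\Prob$ refer to the randomness of the algorithm. $\E_\mu$, $\Var_\mu$ and $\Cov_\mu$ refer to $S\sim\mu$. Only sequences in the support of $\mu$ are considered.
\item Round $t$ is \emph{narrow} if $\Delta_t\le2\rho$, and \emph{wide} otherwise.
\item $x_{t,m}=l_{t,m}-\min_{m'}l_{t,m'}$ in narrow rounds, and $x_{t,m}=0$ in wide rounds. Thus $0\le x_{t,m}\le2\rho\le L/30$.
\item $X^P(S)=\sum_{t\in P}x_{t,s_t}$.
\item $\mathcal E$ is the event that the observations of $B$ have distance greater than $\rho$.
\item $K=3c_\kappa+3n\Prob(\mathcal E)+\#\{\text{wide rounds of }B\}$.
\end{enumerate}

\subsection{Designing the Performance Measures}\label{sec:measures}
We take $g_t^A$ to be a sawtooth function of slope one. If no jump falls among the losses of round $t$, it preserves their differences and maps them into $[0,L]$. So we do not need to locate the translation. It suffices to name, in every stretch of the real line, one place where the losses are \emph{not}.

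A \emph{line} in $[k]^N$ is a set of $k$ points that agree outside one coordinate. It is \emph{full} in $H\subseteq[k]^N$ if it is contained in $H$.

\begin{lemma}\label{lem:lines}
Let $k\ge2$, and suppose that no projection of $H\subseteq[k]^N$ onto $d+1$ coordinates equals $[k]^{d+1}$. Then every full line can be assigned to one of its points so that each point receives at most $d$ lines.
\begin{proof}
Let $e(H)$ be the number of full lines. We show that $e(H)\le d|H|$ by induction on $N$. If $N=0$ or $d=0$, there are no full lines.

Otherwise, let $G_j\subseteq[k]^{N-1}$ be the set of points with at least $j$ extensions to a point of $H$, so that $\sum_{j=1}^k|G_j|=|H|$. Every $G_j$ satisfies the hypothesis with $d$, and $G_k$ satisfies it with $d-1$. There are $|G_k|$ full lines in the last direction. A line of $[k]^{N-1}$ that is full in $j$ of the $k$ slices of $H$ is full in each of $G_1,\dots,G_j$. Therefore
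\begin{align*}
e(H)\le|G_k|+\sum_{j=1}^ke(G_j)\le|G_k|+(d-1)|G_k|+d\sum_{j<k}|G_j|=d|H|.
\end{align*}
The bound also applies to every subset of $H$. Hence any family of full lines has at most $d$ times as many members as its union has points. Hall's theorem now matches the full lines into $d$ copies of the points.
\end{proof}
\end{lemma}

Let $\rho>0$ and $k=2\kappa$. Partition $\R$ into half-open \emph{windows} of length $10\kappa\rho$, and each window into $k$ half-open \emph{cells} of length $5\rho$, numbered by $[k]$. Given a set $U$ of rounds and a window $J_u$ for each $u\in U$, define
\begin{align}
H=\Big\{\text{vector of cell numbers of }y'\ :\ y'\in\prod_{u\in U}J_u,\ \dist(z_U,y')\le\rho\Big\}\subseteq[k]^U.\label{eq:H}
\end{align}
This set satisfies the hypothesis of Lemma~\ref{lem:lines} with $d=c_\kappa$. Indeed, if a projection of $H$ is onto, then every point in the closure of the corresponding product of windows has distance at most $r=6\rho$. The sides of this box have length $10\kappa\rho\in[\kappa r,2\kappa r]$. We fix one assignment of full lines for each possible $H$.

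Now suppose that $(z_a,y_a)_{a\in A}$ and $z_t$ are given, with $t\notin A$. We place one \emph{cut} in each window $J$ as follows.
\begin{enumerate}
\item Form \eqref{eq:H} with $U=A\cup\{t\}$, with $J_t=J$, and with $J_a$ the window that contains $y_a$.
\item The cells of the values $y_a$ determine a line in direction $t$. If it is full, choose the point to which it is assigned. Otherwise choose its first point outside $H$.
\item The $t$-coordinate of the chosen point names a cell of $J$. The cut is the center of this cell.
\end{enumerate}
Consecutive cuts are at most $L$ apart, so we can define
\begin{align}
g_t^A(y)=y-(\text{largest cut not exceeding }y)\in[0,L].
\end{align}
Round $t$ is \emph{good for $A$} if it is narrow and no cut lies in $[\min_ml_{t,m},\max_ml_{t,m}]$. Otherwise it is \emph{bad for $A$}. Neither property depends on the role or the arm of round $t$ once the data on $A$ are fixed.

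\begin{lemma}\label{lem:loo}
Let $U$ be a set of rounds whose observations satisfy $\dist(z_U,y_U)\le\rho$. Then at most $c_\kappa$ narrow rounds $t\in U$ are bad for $U\setminus\{t\}$.
\begin{proof}
Form $H$ with the windows that contain the values $y_u$. The vector of cell numbers of $y_U$ is then a point of $H$. Suppose that a narrow round $t$ is bad. Some cut lies within $2\rho$ of $y_t$, so it is the center of the cell of $y_t$. This cut was computed from the same set $H$, and the point chosen on the line was the vector of cell numbers of $y_U$. That point belongs to $H$, so the line is full and is assigned to it. By Lemma~\ref{lem:lines}, this happens in at most $c_\kappa$ directions.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:dec}
Let $\rho>0$. For every initial segment $P$ of $B$, we can write
\begin{align*}
\Phi^P(S)=X^P(S)+C+N(S)+Y(S),
\end{align*}
where $C$ does not depend on $S$ and, with $\bar Y=\max_S|Y(S)|$,
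\begin{align}
&0\le C\le\tfrac43nL,\qquad \Phi^P(S)-N(S)\le\tfrac32nL,\label{eq:d1}\\
&\E N(S)=0,\qquad \E N(S)^2\le5L^2\sum_{t\in P}\frac1{p_{t,s_t}},\qquad \E\,\E_\mu N^2\le5L^2Mn,\label{eq:d2}\\
&\bar Y\le\tfrac43nL,\qquad\E\bar Y\le\tfrac43LK.\label{eq:d3}
\end{align}
\begin{proof}
We may draw all roles, and an independent arm from $p_t$ for every round, at the start of the block. The drawn arm is used if the role is fitting or estimation. Let $\mathcal G$ be generated by $A$ and the arms in $A$. Given $\mathcal G$, the functions $g_t^A$ are fixed, and the rounds of $P\setminus A$ are independently estimation rounds with probability $1/3$. Hence
\begin{align*}
\E[\Phi^P(S)\mid\mathcal G]=\frac43\sum_{t\in P\setminus A}g_t^A(l_{t,s_t}),\qquad
\Var(\Phi^P(S)\mid\mathcal G)\le\frac{16}3\sum_{t\in P\setminus A}\frac{L^2}{p_{t,s_t}}.
\end{align*}
Define
\begin{align*}
N(S)=\big(\Phi^P(S)-\E[\Phi^P(S)\mid\mathcal G]\big)+\sum_{t\in P}\big(\tfrac43\one\{t\notin A\}-1\big)x_{t,s_t}.
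\end{align*}
The two parts are centered and orthogonal. Their second moments are at most $4L^2\sum_{t\in P}1/p_{t,s_t}$ and $|P|L^2/3$. Together with $\E_\mu[1/p_{t,s_t}]\le M$, this proves \eqref{eq:d2}.

What remains is
\begin{align*}
\Phi^P(S)-N(S)-X^P(S)=\frac43\sum_{t\in P\setminus A}\big(g_t^A(l_{t,s_t})-x_{t,s_t}\big).
\end{align*}
Each summand lies in $[-L,L]$. For a good round it equals $g_t^A(\min_ml_{t,m})\ge0$, whatever $S$ is. Let $C$ collect the good rounds and $Y(S)$ the bad rounds. Since $X^P\le nL/30$, we obtain \eqref{eq:d1} and the first part of \eqref{eq:d3}.

Finally, we count the bad rounds. For a narrow round $t\in P$, the event that $t$ is bad for $A\setminus\{t\}$ is independent of the role of $t$. Thus
\begin{align*}
\Prob(t\notin A,\ t\text{ is bad for }A)=3\,\Prob(t\in A,\ t\text{ is bad for }A\setminus\{t\}).
\end{align*}
Outside $\mathcal E$, Lemma~\ref{lem:loo} applies with $U=A$. The sum of the right side over the narrow rounds is therefore at most $3c_\kappa+3n\Prob(\mathcal E)$. After adding the wide rounds, the expected number of bad rounds in $P\setminus A$ is at most $K$.
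\end{proof}
\end{lemma}

\subsection{Designing the Learning Rates}
We choose
\begin{align}
\theta=\frac1{3nL},\qquad\eta=\frac\theta{24}.\label{eq:rates}
\end{align}
Updating once per block costs a multiple of $\eta\Var_\mu X^B$, which can be of order $nL$. The next lemma shows that the exploitation rounds earn a multiple of the same variance.

\begin{lemma}\label{lem:gain}
For $\rho>0$ and $q_t$ as in \eqref{eq:q},
\begin{align*}
\sum_{t\in B}\E\langle p_t-q_t,x_t\rangle\ge\frac\theta2\Var_\mu X^B-\frac L2(M+K).
\end{align*}
\begin{proof}
By \eqref{eq:q}, $\langle p_t-q_t,x_t\rangle$ is the covariance of $u_t$ and $x_t$ under $p_t$. Write $u_t=\theta h_t-(\theta h_t-1)_+$. Using $0\le x_{t,m}\le L$ and Jensen's inequality,
\begin{align*}
\langle p_t-q_t,x_t\rangle\ge\theta\Cov_\mu(\Phi^{P_t},x_{t,s_t})-L\,\E_\mu(\theta\Phi^{P_t}-1)_+.
\end{align*}
Apply Lemma~\ref{lem:dec} to $P_t$. In the covariance, $C$ contributes nothing, the contribution of $N$ has mean zero, and that of $Y$ is at most $L\bar Y$ in absolute value. By \eqref{eq:d1},
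\begin{align*}
(\theta\Phi^{P_t}-1)_+\le(\theta N-\tfrac12)_+\le\tfrac12\theta^2N^2.
\end{align*}
Consequently,
\begin{align*}
\E\langle p_t-q_t,x_t\rangle\ge\theta\Cov_\mu(X^{P_t},x_{t,s_t})-\tfrac43\theta L^2K-\tfrac52\theta^2L^3Mn.
\end{align*}
Because $\mu$ is the same throughout the block,
\begin{align*}
\sum_{t\in B}\Cov_\mu(X^{P_t},x_{t,s_t})=\tfrac12\Var_\mu X^B-\tfrac12\sum_{t\in B}\Var_\mu x_{t,s_t}\ge\tfrac12\Var_\mu X^B-\tfrac12nL^2.
\end{align*}
By \eqref{eq:rates}, the error terms sum to at most $L(\frac16+\frac49K+\frac5{18}M)\le\frac L2(M+K)$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:block}
For every block $B$ and every sequence $S$,
\begin{align*}
\E\sum_{t\in B}(l_{t,i_t}-l_{t,s_t})\le{}&72nL\,\E\log\frac{\mu^+(S)}{\mu(S)}+L(M+9c_\kappa)+9nL\,\Prob(\mathcal E)\\
&+31\kappa\sum_{\text{wide }t\in B}\Delta_t+2D\epsilon|B|.
\end{align*}
\begin{proof}
If $\rho=0$, every round with $\Delta_t>0$ is wide and the claim is immediate. Let $\rho>0$, apply Lemma~\ref{lem:dec} with $P=B$, and drop the superscripts. Put $\Psi=-\eta^{-1}\log\E_\mu e^{-\eta\Phi}$, so that
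\begin{align*}
\Psi-\Phi(S)=72nL\log\frac{\mu^+(S)}{\mu(S)}.
\end{align*}
Let $C'=C+\E_\mu X\le\frac32nL$. Since $\Phi\ge0$, we have $\eta(\Phi-C')\ge-1$. The inequalities $e^{-a}\le1-a+a^2$ for $a\ge-1$ and $\log(1+a)\le a$ give
\begin{align*}
\E_\mu\Phi-\Psi\le\eta\,\E_\mu(\Phi-C')^2\le3\eta\big(\Var_\mu X+\E_\mu N^2+\bar Y^2\big).
\end{align*}
By \eqref{eq:d2} and \eqref{eq:d3}, the expectation of the right side is at most $\frac\theta8\Var_\mu X+\frac5{24}LM+\frac2{27}LK$. Moreover, $C$ cancels in $\E_\mu\Phi-\Phi(S)$, so
\begin{align*}
\E_\mu X-X(S)\le\E[\E_\mu\Phi-\Phi(S)]+\tfrac83LK.
\end{align*}
Combining the two estimates,
\begin{align}
\E_\mu X-X(S)\le\E[\Psi-\Phi(S)]+\tfrac\theta8\Var_\mu X+\tfrac5{24}LM+\tfrac{74}{27}LK.\label{eq:b1}
\end{align}
The role of round $t$ is independent of $q_t$, and exploitation has probability between $1/4$ and $1/2$. A probe costs at most $2D$. Lemma~\ref{lem:gain} therefore yields
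\begin{align}
\E\sum_{t\in B}x_{t,i_t}\le\E_\mu X-\tfrac\theta8\Var_\mu X+\tfrac14L(M+K)+2D\epsilon|B|.\label{eq:b2}
\end{align}
The variances cancel when \eqref{eq:b1} and \eqref{eq:b2} are added, which leaves
\begin{align*}
\E\sum_{t\in B}(x_{t,i_t}-x_{t,s_t})\le\E[\Psi-\Phi(S)]+L(M+3K)+2D\epsilon|B|.
\end{align*}
Passing from $x$ to $l$ costs at most $\Delta_t$ in each wide round. Each wide round also contributes $3L\le30\kappa\Delta_t$ to $3LK$. Substituting the definition of $K$ gives the claim.
\end{proof}
\end{lemma}

\subsection{Designing the Working Scale}
When no bound on $D$ is given, the algorithm ensures $\kappa\hat D\le\rho\le2\kappa D$ at the start of every block. The danger is that large differences between the arms are mistaken for a translation, so that $\hat D$ stays small. The vertex dimension limits how long this can continue.

\begin{lemma}\label{lem:wide}
Suppose that $v=v_\kappa<\infty$, that $\epsilon>0$, and that no bound $\bar D$ is given. Then, over the whole game,
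\begin{align*}
\E\sum_{\text{wide }t}\Delta_t\le4D\Big(\frac{(v+1)M}\epsilon+n\Big).
\end{align*}
\begin{proof}
Assume $D>0$. Fix $a=2^{-j}D$ with $j\ge0$, and put $G=\{t:a<\Delta_t\le2a\}$ and $r=a/\kappa$. In each round of $G$, fix one best arm and one worst arm. A \emph{hit} is a probing round in $G$ that selects one of these two arms. Hits occur independently with probability $2\epsilon/M$. Given their positions, the choices between the two arms are independent and fair.

Call $t\in G$ \emph{unnoticed} if the observations at the hits before $t$ have distance at most $r$. Given the positions, the outcome of the first $i$ hits is a uniform vertex of a box with sides in $[\kappa r,2\kappa r]$. By Definition~\ref{def:dim}, the vertices of distance at most $r$ form a family of VC dimension at most $v$. By the Sauer--Shelah lemma \cite{sauer}, there are at most $\sum_{k\le v}\binom ik$ of them. The expected number of unnoticed hits is thus at most
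\begin{align*}
\sum_{i\ge0}\Prob\big(\mathrm{Bin}(i,\tfrac12)\le v\big)=2(v+1),
\end{align*}
which is the expected number of fair tosses needed for $v+1$ heads. Whether $t$ is unnoticed is decided before round $t$. Dividing by $2\epsilon/M$, the expected number of unnoticed rounds is at most $(v+1)M/\epsilon$.

If $t\in G$ is wide, then $2\kappa\hat D\le2\rho<2a$ at the start of its block. So $\hat D<r$ at that time, and all rounds of $G$ in earlier blocks are unnoticed. Applying this to the last wide round of $G$ shows that $G$ has at most $n$ more wide rounds than unnoticed rounds. Multiply by $2a$ and sum over $j\ge0$.
\end{proof}
\end{lemma}

\subsection{Expected Regret Bounds}
\begin{theorem}\label{thm:upper}
Let $W\ge1$. The following bounds hold, with universal constants, on every instance and for every $S$ with $W(S)\le W$.
\begin{enumerate}
\item[(a)] Let $c=c_\kappa<\infty$, and let a bound $\bar D\ge D$ be given. With $n=\lceil\sqrt{(M+c)T/W}\rceil$ and $\epsilon=0$, Algorithm~\ref{alg} satisfies
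\begin{align*}
\E R_S=O\Big(\kappa\bar D\sqrt{W(M+c)T}\Big).
\end{align*}
\item[(b)] Let $v=v_\kappa<\infty$, and let nothing be known about $D$. With $n=\lceil\sqrt{(M+v)T/W}\rceil$ and $\epsilon=\min(\frac14,\sqrt{M(v+1)/T})$, it satisfies
\begin{align*}
\E R_S=O\Big(\kappa^2D\sqrt{(WM+Wv+Mv)T}\Big).
\end{align*}
\end{enumerate}
\begin{proof}
(a) If $W(M+c)\ge T$, the bound $R_S\le2DT$ suffices. Otherwise $1\le\sqrt{(M+c)T/W}\le T$, so rounding changes only constants. Since $\rho\ge D$, no round is wide and $\mathcal E$ never occurs. Sum Lemma~\ref{lem:block} over the blocks. The logarithms telescope to at most $W$, and
\begin{align*}
\E R_S\le20\kappa\bar D\big(72nW+\lceil T/n\rceil(M+9c)\big).
\end{align*}
The choice of $n$ gives the claim.

(b) In the same way, we may assume $W(M+v)<T$ and $16M(v+1)<T$. Each change at least doubles $\rho$, and $\rho\le2\kappa D$. The distinct values taken by $L$ therefore sum to at most $80\kappa^2D$. While $L$ keeps one value, the logarithms in Lemma~\ref{lem:block} telescope to at most $W$. The event $\mathcal E$ occurs at most once during that time, because it forces a change. With $c_\kappa\le v$ and Lemma~\ref{lem:wide}, we obtain
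\begin{align*}
\E R_S\le80\kappa^2Dn(72W+9)+40\kappa^2D\lceil T/n\rceil(M+9v)+124\kappa D\Big(\frac{(v+1)M}\epsilon+n\Big)+2D\epsilon T.
\end{align*}
Substituting $n$ and $\epsilon$ gives the claim.
\end{proof}
\end{theorem}

\section{Classification of the Translation Classes}\label{sec:class}
To isolate the dependence on $T$, take two arms and compete against the two constant sequences. Let $\mathcal R_T^{\rm free}$ be the infimum of the numbers $R$ for which some algorithm has expected regret at most $RD$ on every instance. Define $\mathcal R_T^{\rm known}$ and $\mathcal R_T^{\rm rough}$ in the same way for algorithms that receive a hint $\bar D$ before the game. The adversary chooses the hint subject to $D\le\bar D\le2D$ and $D\le\bar D\le TD$, respectively. For $T\ge2$,
\begin{align}
\sqrt{T/2}\le\mathcal R_T^{\rm known}\le\mathcal R_T^{\rm rough}\le\mathcal R_T^{\rm free}\le2T.\label{eq:chain}
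\end{align}
For the first inequality, fix $f\in\F$ and use the losses $f(z_t)\pm\xi_t$ with independent uniform signs $\xi_t$. Then $D=1$, and Khintchine's inequality gives $\E|\sum_t\xi_t|\ge\sqrt{T/2}$.

\subsection{Learning with a Roughly Known Scale}
For a class of type II, the statistic $\hat D$ need not reveal the scale. We instead try the candidate scales in increasing order and test each against the larger ones.

\begin{lemma}\label{lem:rough}
If $c=c_\kappa<\infty$, then $\mathcal R_T^{\rm rough}=O\big(\kappa(1+c)T^{2/3}\log^2T\big)$.
\begin{proof}
Put $\Lambda=\lceil\log_2T\rceil+1$. For $j\in[\Lambda]$, let $\rho_j=2^{j-\Lambda}\bar D$ and $L_j=20\kappa\rho_j$. Let $j^*$ be the least index with $\rho_{j^*}\ge D$, so that $\rho_{j^*}\le2D$. Let $n=\lceil T^{1/3}\rceil$, $I=[1/n,1-1/n]$, and $\Gamma=C_0\kappa(1+c)T^{2/3}$ for a large universal constant $C_0$.

\emph{The strategy.} Use blocks of length $n$. Every round of block $\tau$ selects arm $2$ with the same probability $\pi_\tau\in I$. Fitting and estimation roles are drawn as before, and the other observations are discarded. Let $G_\tau$ be the sum of $l_{t,2}-l_{t,1}$ over the block. Let $G_\tau^k$ be the corresponding difference of the values \eqref{eq:phi} of the two constant sequences, computed on the whole block at scale $\rho_k$.

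The strategy runs in phases $j=1,2,\dots$. Phase $j$ starts from $\pi=1/2$, and $\pi_{\tau+1}$ is the projection of $\pi_\tau-\gamma G^j_\tau$ onto $I$, where $\gamma=1/(L_j\sqrt{nT})$. With sums over the blocks of the current phase, define
\begin{align*}
U_\tau=\max_{\pi\in I}\sum_{\sigma\le\tau}(\pi_\sigma-\pi)G_\sigma,\qquad
U_\tau^k=\max_{\pi\in I}\sum_{\sigma\le\tau}(\pi_\sigma-\pi)G^k_\sigma.
\end{align*}
A phase $j<\Lambda$ ends as soon as $U^k_\tau>12\Lambda\rho_k\Gamma$ for some $k\ge j$.

\emph{Two maximal inequalities.} Condition on the start of phase $j$, and imagine that it continues to the horizon. By \eqref{eq:d1} and \eqref{eq:d2}, $\E(G_\tau^j)^2=O(L_j^2n^2)$. Projected gradient descent \cite{zinkevich} guarantees $U^j_\tau\le\frac1{2\gamma}+\frac\gamma2\sum_\sigma(G^j_\sigma)^2$ for all $\tau$. The right side has expectation $O(L_j\sqrt{nT})$, so
\begin{align}
\E\max_\tau(U_\tau^j)_+\le\rho_j\Gamma.\label{eq:m1}
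\end{align}
For $k\ge j^*$, Lemma~\ref{lem:dec} applies at scale $\rho_k$ with all rounds narrow and $K=3c$. Hence $G^k_\tau-G_\tau$ is the sum of a martingale difference with second moment $O(L_k^2n^2)$ and a term of expected absolute value at most $8L_kc$. Also,
\begin{align*}
|U^k_\tau-U_\tau|\le\Big|\sum_{\sigma\le\tau}\pi_\sigma(G^k_\sigma-G_\sigma)\Big|+\Big|\sum_{\sigma\le\tau}(G^k_\sigma-G_\sigma)\Big|.
\end{align*}
By Doob's inequality, the expected maximum of the right side is $O(L_k(\sqrt{nT}+cT/n))$. Thus
\begin{align}
\E\max_\tau|U_\tau^k-U_\tau|\le\rho_k\Gamma\qquad(k\ge j^*).\label{eq:m2}
\end{align}

\emph{Summing the phases.} The expected regret is at most $2DT/n$ plus the expected sum of the final values of $U_\tau$ in the phases.

In a phase $j<j^*$, the statistic $U^{j^*}_\tau$ does not exceed its threshold before the last block, and the last block adds at most $2Dn$ to $U_\tau$. By \eqref{eq:m2}, the phase costs at most $(12\Lambda+1)\rho_{j^*}\Gamma+2Dn$ in expectation. There are fewer than $\Lambda$ such phases.

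In a phase $j\ge j^*$, \eqref{eq:m1} and \eqref{eq:m2} give $\E\max_\tau(U_\tau)_+\le2\rho_j\Gamma$. They also give $\E\max_\tau(U^k_\tau)_+\le3\rho_k\Gamma$ for every $k\ge j$. By Markov's inequality and a union bound, the phase ends early with probability at most $1/4$. These phases cost at most $\sum_{i\ge0}4^{-i}\,2^{i+1}\rho_{j^*}\Gamma\le8D\Gamma$ in total. The regret is therefore $O(\Lambda^2D\Gamma)$.
\end{proof}
\end{lemma}

\subsection{Lower Bounds from Boxes}
A solid box lets the translation hide the better arm, as in \cite{gl}. The vertices of a box let a large difference between the arms pass for a translation.

\begin{lemma}\label{lem:solid}
If $c_\kappa=\infty$ for every $\kappa$, then $\mathcal R^{\rm known}_T\ge T/2$.
\begin{proof}
Take covariates and a $T$-dimensional solid box as in Definition~\ref{def:dim}, deleting coordinates if necessary. Draw $\beta$ uniformly from the box, and draw one uniform sign $\xi$. Set $l_{t,1}=\beta_t+\xi r$ and $l_{t,2}=\beta_t-\xi r$. Then $r\le D\le2r$, so $\bar D=2r$ is a valid hint.

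Given the past and $i_t$, the laws of $y_t$ under the two signs are within total variation $2/\kappa$. The laws of the whole transcript are therefore within $2T/\kappa$. In each round, the worse arm is selected with probability at least $1/2-T/\kappa$, at cost $2r\ge D$. Let $\kappa\to\infty$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:vertex}
If $v_\kappa=\infty$ for every $\kappa$, then $\mathcal R_T^{\rm rough}\ge(T/100)^{2/3}$ for $T\ge1000$.
\begin{proof}
Suppose that an algorithm guarantees regret $RD$ with $R=(T/100)^{2/3}$. Put $\kappa=\lfloor T/6\rfloor$ and $\delta=1/(8\sqrt R)$. Then $R\le T/8$, $\delta\le1/8$ and $\delta\kappa\ge2$. Take covariates and a $T$-dimensional box whose vertices have distance at most $r$. Consider two random instances, each independent across rounds.

Under $\Prob_0$, the loss $l_{t,1}$ is uniform on $\{a_t,b_t\}$ and $l_{t,2}=l_{t,1}+r$. Here $r/2\le D\le2r$.

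Under $\Prob_1$, the loss $l_{t,1}$ has the same law. Independently of it, $l_{t,2}$ equals $a_t+r$ with probability $1/2+\delta$, and $b_t+r$ otherwise. Here $r/2\le D\le(2\kappa+2)r\le3\kappa r$. The hint $\bar D=3\kappa r$ is valid in both cases.

Let $n_2$ count the selections of arm $2$. The guarantee implies $\E_0n_2\le2R$. By the chain rule, the relative entropy between the two laws of the transcript is
\begin{align*}
\E_0n_2\cdot\big(-\tfrac12\log(1-4\delta^2)\big)\le8R\delta^2=\tfrac18.
\end{align*}
Pinsker's inequality gives $\E_1n_2\le2R+T/4\le T/2$. Under $\Prob_1$, arm $2$ is better in mean by at least $\delta\kappa r-r\ge\delta\kappa r/2$ in every round. Hence $3\kappa rR\ge\delta\kappa rT/4$. This says $R^{3/2}\ge T/96$, a contradiction.
\end{proof}
\end{lemma}

\subsection{The Trichotomy}
\begin{theorem}\label{thm:tri}
For every nonempty class $\F$, exactly one of the following holds. The constants may depend on $\F$.
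\begin{enumerate}
\item[I.] $\F$ is of type I, and $\mathcal R_T^{\rm known}$, $\mathcal R_T^{\rm rough}$ and $\mathcal R_T^{\rm free}$ are all $\Theta(\sqrt T)$.
\item[II.] $\F$ is of type II, and $\mathcal R_T^{\rm known}=\Theta(\sqrt T)$, $\mathcal R_T^{\rm rough}=\widetilde\Theta(T^{2/3})$ and $\mathcal R_T^{\rm free}=\Omega(T^{2/3})$.
\item[III.] $\F$ is of type III, and all three quantities are $\Theta(T)$.
\end{enumerate}
\begin{proof}
The types partition all classes by \eqref{eq:pdim}. We combine \eqref{eq:chain} with Theorem~\ref{thm:upper}(b) in the first case, with Theorem~\ref{thm:upper}(a) and Lemmas~\ref{lem:rough} and~\ref{lem:vertex} in the second, and with Lemma~\ref{lem:solid} in the third.
\end{proof}
\end{theorem}

\subsection{Optimality of the Three Terms}
We return to general $M$ and $W$. The term $WM$ in Theorem~\ref{thm:upper} is needed, up to a factor $\log M$, even without translations. Indeed, for $T\ge wM$, concatenating $w$ copies of the lower bound of \cite{auer} gives regret $\Omega(\sqrt{wMT})$ against $M^w$ sequences.

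For the other two terms, we use linear functions and the class $\F_d$ of all functions on $\mathbb N$ of the form
\begin{align}
f(z)=-\sum_{j\ge1}3^j\,\one\{z\in E_j\},\label{eq:Fd}
\end{align}
where $|E_j|\le d$ for all $j$ and only finitely many $E_j$ are nonempty.

\begin{theorem}\label{thm:tight}
Let $d$ and $w$ be positive integers.
\begin{enumerate}
\item[(a)] Let $\F$ be the linear functions on $\R^d$, so that $c_3\le v_3\le d$. Let $M=2$ and let $wd$ divide $T$. There are $2^w$ sequences such that every algorithm, given $\bar D=2$, has expected regret at least $\sqrt{wdT/2}-1$ against one of them on some instance with $1\le D\le2$.
\item[(b)] The class $\F_d$ has $v_3\le17d$. For $T\ge4Md$, no algorithm without a hint guarantees expected regret at most $D\sqrt{MdT}/16$ against all fixed arms.
\end{enumerate}
\begin{proof}
(a) We make the translation act as a feedback delay of $d$ rounds, and then use the batching argument for delays \cite{wo}. Divide time into batches of $d$ rounds. Let $\chi=2dT+1$. Draw independent variables $V_{j,i}$, uniform on $[0,\chi-1]$, and independent uniform signs $\xi_j$. Round $i$ of batch $j$ has covariate $\chi^je_i$, where $e_i$ is the $i$th unit vector. Its two losses are
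\begin{align*}
\beta_{j,i}\pm\xi_j,\qquad\beta_{j,i}=\sum_{j'\le j}\chi^{j-j'}V_{j',i}.
\end{align*}
The vector with entries $\vartheta_i=\sum_j\chi^{-j}V_{j,i}$ satisfies $0\le\chi^j\vartheta_i-\beta_{j,i}\le1$. Hence $1\le D\le2$.

Condition on everything before batch $j$. The laws of the transcript of this batch under the two values of $\xi_j$ are within total variation $2d/(\chi-1)=1/T$. After subtracting the translations, the learner's total expected loss is therefore at least $-1$.

Split the batches into $w$ equal groups, and take the $2^w$ sequences that are constant on each group. By Khintchine's inequality, the expected loss of the best of them, after the same subtraction, is at most $-wd\sqrt{T/(2wd)}=-\sqrt{wdT/2}$.

(b) \emph{The dimension.} Take a $k$-dimensional box as in the definition of $v_3$. For each vertex, choose a function within $1.02r$ of it. Two such functions differ, at some covariate of the box, by an amount in $[0.96r,8.04r]$. If $j$ is the highest digit of \eqref{eq:Fd} in which they differ there, this amount lies between $3^j/2$ and $3^{j+1}/2$. Thus $0.64r\le3^j\le16.08r$, which leaves at most three values of $j$. The traces of these three sets $E_j$ on the covariates distinguish all vertices. For $k\ge d$, it follows that $2^k\le(ek/d)^{3d}$, and so $k\le17d$.

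\emph{A first instance.} Suppose that regret $RD$ is guaranteed with $R=\sqrt{MdT}/16$. Let $z_t=t$, and let $Q$ be the number of subsets of $[T]$ of size at most $d$. Draw $E_1,\dots,E_N$ independently and uniformly among these subsets, leave the other $E_j$ empty, and set $l_{t,m}=f(t)+\one\{m\ne1\}$. Then $D\le1$, so the arms other than $1$ are selected at most $R$ times in expectation.

Put $h=\lceil\sqrt{MdT}\rceil$, which lies in $[4d,T]$, and take $\lfloor T/h\rfloor$ disjoint intervals of $h$ rounds. There are at least $MT/(8\sqrt{MdT})$ pairs of an interval and an arm other than $1$. For one such pair $(I,m^*)$, the set $E^*=\{t\in I:i_t=m^*\}$ has expected size at most $d/2$. Thus $|E^*|\le d$ with probability at least $1/2$.

\emph{A second instance.} Draw $j^*$ uniformly from $[N]$, and replace the term $-3^{j^*}\one\{t\in E_{j^*}\}$ of the loss by $-3^{j^*}\one\{t\in I,\ m=m^*\}$. Now $D\le3^{j^*}$.

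In both instances, the transcript determines the selected arms and the $N$ sets encoded in the digits of the observations. In the second instance, the set in position $j^*$ is $E^*$. For a transcript with decoded sets $E_1,\dots,E_N$ and $|E^*|\le d$, the likelihood ratio of the second instance to the first is therefore
\begin{align*}
\frac QN\,\#\{j:E_j=E^*\}\ \ge\ \min_{E\subseteq[T],\,|E|\le d}\ \frac QN\,\#\{j:E_j=E\}.
\end{align*}
Under the first instance, the right side tends to $1$ in probability as $N\to\infty$. Hence $|E^*|\le d$ has probability at least $1/2-o(1)$ under the second instance too.

In the second instance, the regret against $m^*$ is at least $3^{j^*}(h-|E^*|)-T$. Divide the assumed guarantee by $3^{j^*}$, average over the instance, and let $N\to\infty$. Since $\E\,3^{-j^*}\to0$, we obtain $R\ge(h-d)/2\ge3h/8$, a contradiction.
\end{proof}
\end{theorem}

\section{Discussions and Conclusion}\label{sec:conc}
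\begin{corollary}\label{cor:pdim}
If $\F$ has pseudo-dimension $d$, an algorithm with no information about the size of the losses achieves
\begin{align*}
\E R_S=O\Big(D\sqrt{(WM+Wd+Md)T}\Big)
\end{align*}
for every $S$ with $W(S)\le W$. If $\F$ is a linear space, the transformation $l_{t,m}\mapsto\alpha l_{t,m}+f(z_t)$, with $\alpha>0$ and $f\in\F$, multiplies this bound by $\alpha$, exactly as it does the regret of any sequence of selections.
\begin{proof}
Use \eqref{eq:pdim} and Theorem~\ref{thm:upper}(b) with $\kappa=3$. For a linear space, the transformation replaces $D$ by $\alpha D$.
\end{proof}
\end{corollary}

The corollary covers polynomial trends, seasonal effects and regressions on $d$ features. It also covers ReLU networks with $p$ weights and $k$ layers, for which $d=O(pk\log p)$ \cite{bhlm}. No norm bound or Lipschitz condition is needed. When the scale is known, the rate of Theorem~\ref{thm:upper}(a) has the same form as that of a bandit whose feedback is delayed by $d$ rounds \cite{delay}.

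\begin{remark}
All three types occur, and no convex class is of type II. Type I is strictly larger than the family of classes of finite pseudo-dimension. For a class of type II, $\mathcal R_T^{\rm free}$ can be linear.
\begin{proof}
The class $\{0,1\}^{\mathbb N}$ contains the vertices of all unit cubes and has $c_5=0$, so it is of type II. The $1$-Lipschitz functions on $[0,1]$ fill a small cube on any finite set of points, so they are of type III. For convex $\F$, the distance is convex in $y$, and hence $c_\kappa=v_\kappa$. The class $\F_1$ is of type I by Theorem~\ref{thm:tight}(b), and the choices $E_j\subseteq\{j\}$ show that its pseudo-dimension is infinite.

Finally, consider $\bigcup_d\F_d$. Given $r>0$, choose an integer $j$ with $4r\le3^j<12r$. Group the possible values in \eqref{eq:Fd} by their digits in positions at least $j$. Each group has diameter less than $6r$, and different groups are more than $2r$ apart. No interval of length $8r$ lies within $r$ of these values, so $c_8=0$. On the other hand, Theorem~\ref{thm:tight}(b) with $M=2$ and $d=\lfloor T/8\rfloor$ gives $\mathcal R_T^{\rm free}=\Omega(T)$.
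\end{proof}
\end{remark}

\begin{remark}
For linear functions on $\R^d$ and the Markov priors of \cite{source}, Corollary~\ref{cor:pdim} can be attained with polynomially many convex programs and arithmetic operations.
\begin{proof}
Let $\vartheta^A$ be the vector of least Euclidean norm with $|\langle\vartheta,z_a\rangle-y_a|\le\rho$ for all $a\in A$, or $0$ if there is none. Use the cuts $\langle\vartheta^A,z_t\rangle+4\rho+8\rho\mathbb Z$. In the setting of Lemma~\ref{lem:loo}, a bad narrow round $t$ has $|\langle\vartheta^{U\setminus\{t\}},z_t\rangle-y_t|\ge2\rho$, so deleting its constraint changes the solution. Helly's theorem, applied to the constraints and the open ball of radius $\|\vartheta^U\|$ about the origin, shows that some $d$ or fewer constraints determine $\vartheta^U$. Thus Lemma~\ref{lem:loo} holds with $d$ in place of $c_\kappa$, and the rest of the analysis is unchanged.

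The value $\hat D$ is given by a linear program. Since $\Phi^P(S)$ is a sum of terms that each involve one $s_t$, forward recursions over the states of the chain compute $p_t$ and $h_t$.
\end{proof}
\end{remark}

\begin{remark}
The adversary must be oblivious in Theorem~\ref{thm:upper}, even for linear functions on $\R$.
\begin{proof}
Let $\chi\ge2$, $z_t=\chi^t$ and $y_0=0$. An adaptive adversary can use the losses $\chi y_{t-1}+V_t\pm\xi$, with independent $V_t$ uniform on $[0,\chi-1]$ and a single uniform sign $\xi$. Then $\vartheta=y_T/\chi^T$ satisfies $|\vartheta z_t-y_t|\le2$ for all $t$, so $D\le4$. As in Lemma~\ref{lem:solid}, the expected regret tends to $T$ as $\chi\to\infty$.
\end{proof}
\end{remark}

The solid dimension decides whether a family of translations can be ignored under bandit feedback. The vertex dimension decides whether the scale can be ignored as well, while keeping regret of order $D\sqrt T$. We have not determined which classes of type II allow sublinear regret with no hint at all. Our algorithm uses the horizon and, like that of \cite{source}, is tuned to a bound $W$ on the complexity of the competition. For general classes, the construction of the cuts is not computationally efficient.

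\begin{thebibliography}{99}
\bibitem{greenewald} K.~Greenewald, A.~Tewari, S.~Murphy, and P.~Klasnja, ``Action centered contextual bandits,'' in \emph{NeurIPS}, 2017.
\bibitem{kws} A.~Krishnamurthy, Z.~S. Wu, and V.~Syrgkanis, ``Semiparametric contextual bandits,'' in \emph{ICML}, 2018.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, 2002.
\bibitem{source} K.~Gokcesu and H.~Gokcesu, ``Generalized translation and scale invariant online algorithm for adversarial multi-armed bandits,'' arXiv preprint, 2021.
\bibitem{gexperts} K.~Gokcesu and H.~Gokcesu, ``A generalized online algorithm for translation and scale invariant prediction with expert advice,'' arXiv preprint, 2020.
\bibitem{hadiji} H.~Hadiji and G.~Stoltz, ``Adaptation to the range in $K$-armed bandits,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.
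\bibitem{putta} S.~R. Putta and S.~Agrawal, ``Scale-free adversarial multi armed bandits,'' in \emph{ALT}, 2022.
\bibitem{chen} M.~Chen and X.~Zhang, ``Improved algorithms for adversarial bandits with unbounded losses,'' arXiv preprint, 2023.
\bibitem{cms} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Mach. Learn.}, vol.~66, 2007.
\bibitem{gl} S.~Gerchinovitz and T.~Lattimore, ``Refined lower bounds for adversarial bandits,'' in \emph{NeurIPS}, 2016.
\bibitem{rs} A.~Rakhlin and K.~Sridharan, ``Online learning with predictable sequences,'' in \emph{COLT}, 2013.
\bibitem{cbs} N.~Cesa-Bianchi and O.~Shamir, ``Bandit regret scaling with the effective loss range,'' in \emph{ALT}, 2018; with erratum, arXiv:1705.05091.
\bibitem{cds} N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir, ``Online learning with switching costs and other adaptive adversaries,'' in \emph{NeurIPS}, 2013.
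\bibitem{weiluo} C.-Y. Wei and H.~Luo, ``More adaptive algorithms for adversarial bandits,'' in \emph{COLT}, 2018.
\bibitem{zhang} M.~Zhang, ``Toward optimal second-order path-length guarantee for adversarial multi-armed bandits,'' arXiv:2608.15996, 2026.
\bibitem{bps} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz, ``Agnostic online learning,'' in \emph{COLT}, 2009.
\bibitem{hlw} D.~Haussler, N.~Littlestone, and M.~K. Warmuth, ``Predicting $\{0,1\}$-functions on randomly drawn points,'' \emph{Inform. Comput.}, vol.~115, 1994.
\bibitem{cp} M.~Charikar and C.~Pabbaraju, ``A characterization of list learnability,'' in \emph{STOC}, 2023.
\bibitem{dml} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins, ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econom. J.}, vol.~21, 2018.
\bibitem{sauer} N.~Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, 1972.
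\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\bibitem{wo} M.~J. Weinberger and E.~Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, ``Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.
\bibitem{delay} N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour, and A.~Minora, ``Delay and cooperation in nonstochastic bandits,'' in \emph{COLT}, 2016.
\end{thebibliography}

\end{document}
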